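# The Perturbed Margin Perceptron: Learning Kernel Classifiers with Fewer Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that some linear predictor of norm at most $R$ in a kernel space has expected hinge loss $L^*$, and let $\rho=(L^*+\epsilon)/\epsilon$. Cotter's thesis shows that a linear classifier with error $L^*+\epsilon$ can be learned with $\tilde O(\rho^3R^4/\epsilon)$ kernel evaluations. We obtain the same guarantee, under the same assumptions, with $\tilde O(\rho R^4/\epsilon)$ evaluations. The sample size and the support size each shrink by a factor of $\rho$, and both become optimal up to logarithms. We also prove that $\Omega(R^4/\epsilon+\rho^2R^4)$ evaluations are necessary. In the worst case over $L^*$, the complexity is therefore $\tilde\Theta(R^4/\epsilon^2)$, where the earlier bound was $\tilde O(R^4/\epsilon^4)$.

## 1 Overview

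This paper gives a new algorithm for training kernel classifiers, together with lower bounds for the same task. Our starting point is the learning runtime theorem for the Stochastic Batch Perceptron (SBP) of Cotter, Shalev-Shwartz and Srebro [6], as stated in Cotter's thesis [5, Section 2.3.4]. It counts the kernel evaluations needed to find, with high probability, a deterministic linear classifier without a bias whose error is at most $L^*+\epsilon$. We know of no later improvement for this task.

Both the SBP and the Perceptron are analyzed through error bounds of the form $L^*+\tilde O(R\sqrt{L^*/n}+R^2/n)$ on $n$ examples. Our main result removes the square-root term. Randomized predictions were known to remove it [15], but the resulting rule is not a linear classifier.

Our method runs a margin Perceptron for one pass, adds Gaussian perturbations drawn from the span of the stored examples, and selects one candidate on held-out data. Given a sample, it needs to know neither $R$ nor $L^*$.

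Our bounds on kernel evaluations match when $L^*=O(\epsilon)$ and when $L^*$ is a constant in $(0,1/4]$. Between these regimes they differ by a factor of $\min\{\rho,1/(L^*+\epsilon)\}$, up to logarithms, and we leave this gap open. The contribution is theoretical, and our constants are large.

## 2 Setup and Formulations

Let $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where $\Phi$ maps into a separable Hilbert space $\mathcal H$ and $K(x,x)\le1$. We identify an example $(x,y)$, $y\in\{\pm1\}$, with $z=y\Phi(x)$, and write $\mathcal D$ for the law of $z$. Examples are i.i.d., and an inner product between two of them costs one kernel evaluation. As in [5],
$$\mathcal L_{0/1}(w)=\Pr\{\langle w,z\rangle\le0\},\qquad \mathcal L_{\rm hinge}(w)=\mathbb E\,(1-\langle w,z\rangle)_+ .$$

The reference classifier $u$ has $\|u\|\le R$, where $R\ge1$, and $\mathcal L_{\rm hinge}(u)=L^*$. Given $\epsilon\in(0,1)$, we seek $w=\sum_i\alpha_iz_i$ with $\mathcal L_{0/1}(w)\le L^*+\epsilon$. We write $n$ for the number of examples, $\#\mathrm K$ for the number of kernel evaluations, and $\#\mathrm S$ for the number of nonzero $\alpha_i$. The relation $\lesssim$ hides absolute constants.

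## 3 The Perturbed Margin Perceptron

The inputs are an integer $T\ge2$ and a confidence parameter $\delta\in(0,1)$. For an absolute constant $C_0\ge1$, fixed in Section 7.2, set
$$\ell=\ln\frac{2T}\delta,\quad \gamma=\frac1{100},\quad \lambda=C_0\ell,\quad \sigma=\frac{4\lambda}\gamma,\quad \theta=6\sigma\sqrt{\ln T},\quad \theta'=(1+2\gamma)\theta .$$
In particular, $\lambda\le\gamma\theta$.

Start from $w_1=0$. In round $t=1,\dots,T$, draw two examples $z_t,z_t'$ and put
$$p_t(z)=\mathbf 1\{\langle w_t,z\rangle\le\theta\},\quad a_t=p_t(z_t)z_t,\quad a_t'=p_t(z_t')z_t',\quad w_{t+1}=w_t+a_t. \tag{1}$$
Each of the two examples is *stored* if $p_t$ equals $1$ on it. The examples $z'_t$ never affect the iterates, a fact that the analysis will use.

### 3.1 Warmup: The Source of the Square Root

Let $\mu_t=\int p_t(z)z\,d\mathcal D$ be the mean update, and let $W_t=\sum_{j<t}\mu_j$. Since $p_t(z)(1-\langle u,z\rangle)\le(1-\langle u,z\rangle)_+$, every $u$ satisfies
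$$\sum_{t=1}^T\int p_t\,d\mathcal D\le T\,\mathcal L_{\rm hinge}(u)+\langle u,W_{T+1}\rangle. \tag{2}$$

The classical argument uses the empirical version of (2), with $w_{T+1}$ in place of $W_{T+1}$. It then bounds $\|w_{T+1}\|$ by a multiple of the square root of the number of updates. On i.i.d. data this can be wasteful, because much of $w_{T+1}$ may be sampling noise, unrelated to the fixed vector $u$. We will work with $W_{T+1}$, and pay for noise only in directions that recur in the data.

### 3.2 A Regret Bound with a Margin Bonus

Let $M$ be the number of stored examples, and let $Z:\mathbb R^M\to\mathcal H$ have these examples as its columns. We measure how well they cover a point $z$ of the unit ball by
$$s(z)=\big\langle z,\,(I-(I+ZZ^\top)^{-1})z\big\rangle^{1/2}\in[0,1].$$
The following loss credits a point of margin $c$ with a bonus of $\gamma c_++\lambda s$:
$$\psi(c,s)=\mathbf 1\{c\le\theta\}\Big(1-\frac{c+\gamma c_++\lambda s}{\theta'}\Big),\qquad \Psi=\frac1T\sum_{t=1}^T\int\psi\big(\langle w_t,z\rangle,s(z)\big)\,d\mathcal D .$$
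Our central lemma shows that this loss has a fast rate.

**Lemma 1.** *With probability at least $1-\delta/4$, every $u\in\mathcal H$ satisfies*
$$\Psi\le\mathcal L_{\rm hinge}(u)+\frac{\theta\|u\|^2+\ell}T .$$

*Proof.* In Section 7.2.

### 3.3 Sampling a Perturbation

To turn the bonus into correct predictions, we add a random vector whose inner product with $z$ has standard deviation about $s(z)$. A short Gibbs sampler produces such a vector without inverting a matrix.

Let $Q=I+Z^\top Z$ and start from $\beta=0\in\mathbb R^M$. Repeat the following $\lceil2M\ln(4M)\rceil$ times: choose a coordinate $i$ uniformly, draw $\nu\sim N(0,1)$, and set
$$\beta_i\leftarrow\beta_i-\frac{(Q\beta)_i}{Q_{ii}}+\frac{\nu}{\sqrt{Q_{ii}}}.$$
Return $\xi=Z\beta$.

**Lemma 2.** *With probability at least $1/2$, the sequence of coordinates has the following property. Conditionally on it, for every $z$ in the unit ball, $\langle\xi,z\rangle$ is a centered Gaussian with variance in $[s(z)^2/2,\,s(z)^2]$.*

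*Proof.* In Section 7.3.

### 3.4 Choosing a Single Classifier

Estimating an error near $L^*$ to within $\epsilon$ takes about $\rho/\epsilon$ examples, which may exceed our budget. We instead compare candidates with the average iterate $\bar w=\frac1T\sum_{t=1}^Tw_t$. Let $\mathcal E=\{z:\langle\bar w,z\rangle\le0\}$, and define the *gain* and *harm* of a candidate $f$ by
$$G(f)=\mathcal D\{z\in\mathcal E:\langle f,z\rangle>0\},\qquad H(f)=\mathcal D\{z\notin\mathcal E:\langle f,z\rangle\le0\}.$$
Then $\mathcal L_{0/1}(f)=\mathcal L_{0/1}(\bar w)-G(f)+H(f)$. For $f=w_t+\sigma\xi$, these quantities are governed by
$$g_t=\mathcal D\{z\in\mathcal E:\langle w_t,z\rangle>-\lambda s(z)/\gamma\},\qquad h_t=\mathcal D\{z\notin\mathcal E:\langle w_t,z\rangle\le\theta/4\}.$$

**Lemma 3.** *For every outcome of (1), some $t\le T$ satisfies*
$$\mathcal L_{0/1}(\bar w)+\tfrac12h_t-3\gamma g_t\le\Psi .$$

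*Proof.* In Section 7.3.

The coefficient of $g_t$ is much smaller than that of $h_t$. It is therefore enough to estimate gain and harm to within constant factors, and this takes only $\tilde O(1/\epsilon)$ examples.

### 3.5 Putting it Together

The Perturbed Margin Perceptron (PMP) has three steps.

1. Run (1) for $T$ rounds.
2. Draw $k=\lceil20\ln(4/\delta)\rceil$ independent perturbations $\xi_1,\dots,\xi_k$ as in Section 3.3.
3. On $T$ fresh examples, compute the empirical gain $\hat G$ and harm $\hat H$ of $\bar w$ and of each $w_t+\sigma\xi_j$, for $t\le T$ and $j\le k$. Return a candidate $\hat w$ that maximizes $\hat G-2\hat H$.

Every candidate is a combination of the $M\le2T$ stored examples. Each of the $3T$ examples is compared with at most $M$ others, and forming $Q$ takes at most $M^2$ further evaluations. Hence
$$\#\mathrm S\le M,\qquad \#\mathrm K\le5TM. \tag{3}$$
The distinct iterates are prefix sums of at most $M$ updates, so all candidates can be evaluated on one example in $O(kM)$ operations. Including the sampler, the total arithmetic is $O(kTM\log T)$.

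### 3.6 Learning Runtime

**Theorem 4 (main theorem).** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, the output of the PMP satisfies*
$$\mathcal L_{0/1}(\hat w)\le\inf_{v\in\mathcal H}\Big\{\mathcal L_{\rm hinge}(v)+C\,\frac{(1+\|v\|^2)\sqrt{\ln T}\,\ln(2T/\delta)}T\Big\} \tag{4}$$
*and $M\le C(TL^*+\theta R^2)$. In particular, for a suitable $T$, with probability at least $1-\delta$ it achieves $\mathcal L_{0/1}(\hat w)\le L^*+\epsilon$ with*
$$n=\tilde O\Big(\frac{R^2}\epsilon\log\frac2\delta\Big),\qquad \#\mathrm S=\tilde O\Big(\rho R^2\log\frac2\delta\Big),\qquad \#\mathrm K=\tilde O\Big(\rho\,\frac{R^4}\epsilon\log^2\frac2\delta\Big).$$
*Here $\tilde O$ hides powers of $\log n$.*

*Proof.* In Section 7.4.

## 4 Lower Bounds

We use the query model of Cesa-Bianchi, Mansour and Shamir [4], with i.i.d. examples. A possibly randomized learner receives $n$ examples and sees their labels. It adaptively reads at most $q$ entries of their kernel matrix, and returns $w=\sum_i\alpha_iz_i$. The number $n$ may be arbitrarily large. The output may be dense, and may use examples that were never queried.

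Let $R\ge25$, $L^*\le1/4$ and $\epsilon\le1/400$. Put $d=2\lfloor R^2/10\rfloor$ and $\kappa=100\epsilon$, and fix an integer $D\ge\max\{d,n/\epsilon\}$. Our hard distribution uses the linear kernel, with labels independent of $z$. It consists of mutually orthogonal *blocks* of three kinds.

- There are $d$ *common* blocks. Each is one unit vector, of mass $(1-L^*-\kappa)/d$.
- There are $D$ *scattered* blocks. Each is one unit vector, of mass $L^*/D$.
- There are $d$ *rare* blocks. The $j$th consists of unit vectors $v_j,v_j'$ with $\langle v_j,v_j'\rangle=-1/2$, of masses $\kappa/(3d)$ and $2\kappa/(3d)$.

Let $u$ be the sum of the common vectors and the vectors $2(v_j+v_j')$. It has margin $1$ on common and rare blocks, and margin $0$ on scattered blocks. Thus $\mathcal L_{\rm hinge}(u)=L^*$ and $\|u\|^2=5d\le R^2$.

**Lemma 5.** *Suppose that at least one of the inequalities*
$$n\le\frac d{20\kappa},\qquad q\le\frac{d^2}{240\kappa},\qquad q\le\frac{(dL^*)^2}{80\kappa^2}$$
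*holds. Then, on this distribution, $\mathcal L_{0/1}(w)>L^*+2\epsilon$ with probability at least $3/4$.*

**Theorem 6.** *Let $R\ge25$, $L^*\le1/4$ and $\epsilon\le1/400$. Suppose that a learner achieves error at most $L^*+\epsilon$, with probability at least $2/3$, whenever some $u$ with $\|u\|\le R$ has hinge loss $L^*$. Then, in the worst case,*
$$n=\Omega\Big(\frac{R^2}\epsilon\Big),\qquad \#\mathrm S=\Omega(\rho R^2),\qquad \#\mathrm K=\Omega\Big(\frac{R^4}\epsilon+\rho^2R^4\Big).$$

*Proofs.* In Section 7.5.

Taking $L^*=0$ shows that the $\tilde O(R^4/\epsilon)$ cost of the kernel Perceptron and the SBP on separable data is optimal up to logarithms.

## 5 Including an Unregularized Bias

Allowing the rule $x\mapsto\operatorname{sign}(\langle w,\Phi(x)\rangle+b)$ makes the target $L^*+\epsilon$ easier. A random threshold has expected error at most *half* the hinge loss [11], so a constant-factor approximation of the hinge loss suffices. The upper bound below is a short consequence of this known fact. The new part is the matching lower bound.

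**Theorem 7.** *Given $R$ and $\tau=L^*+\epsilon\le1$, one can find, with probability at least $1-\delta$, a deterministic classifier with a bias whose error is at most $\tau$, using*
$$n=O\Big(\frac{R^2}\tau\log\frac2\delta\Big),\qquad \#\mathrm S=O(R^2),\qquad \#\mathrm K=O\Big(\frac{R^4}\tau\log^2\frac2\delta\Big).$$
*Conversely, let $R\ge40$ and $\tau\le1/400$. Reaching error $\tau$ with probability $2/3$ requires $n=\Omega(R^2/\tau)$ and $\#\mathrm K=\Omega(R^4/\tau)$, even with a bias and even when $L^*=0$.*

*Proof.* In Section 7.6.

## 6 Relationship to Other Methods

The table lists the cost of reaching error $L^*+\epsilon$ with a deterministic classifier and no bias, omitting constants and logarithms. The first three rows are from [5].

| Method | Kernel evaluations | Examples | Support size |
|---|---|---|---|
| Norm-constrained SGD | $\rho R^4/\epsilon^3$ | $\rho R^2/\epsilon$ | $R^2/\epsilon^2$ |
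| Dual decomposition | $\rho^2R^4/\epsilon^2$ | $\rho R^2/\epsilon$ | $\rho R^2/\epsilon$ |
| SBP, Perceptron | $\rho^3R^4/\epsilon$ | $\rho R^2/\epsilon$ | $\rho^2R^2$ |
| **PMP (Theorem 4)** | $\rho R^4/\epsilon$ | $R^2/\epsilon$ | $\rho R^2$ |
| **Lower bound (Theorem 6)** | $R^4/\epsilon+\rho^2R^4$ | $R^2/\epsilon$ | $\rho R^2$ |

### 6.1 The SBP and the Perceptron

The SBP also approximately solves the empirical SVM problem. The PMP makes no such promise: we bound the error of its output, but not its hinge loss.

Update (1) is the classical Perceptron with a margin. A matrix like $I+ZZ^\top$ appears in the second-order Perceptron [3], which uses it to precondition predictions. We use it as the basis of a noise covariance. Comparing candidates with a pilot classifier to obtain a fast rate is in the spirit of Audibert [1] and of Bousquet and Zhivotovskiy [2].

### 6.2 Randomized Prediction

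The closest upper bounds are those of van der Hoeven [15] and later work [14, 16]. They obtain constant surrogate regret by exploiting the gap between a surrogate loss and the error of a randomized prediction. This gives a randomized rule with expected error $L^*+O(R^2/n)$.

We borrow the idea of exploiting that gap. Those algorithms, however, can flip a coin on any example whose margin is near zero. A linear classifier in the span of the data cannot imitate this on examples nearly orthogonal to the span. Lemma 1 shows that, on i.i.d. data, the randomness available within the span is enough.

The sparsification procedure of [5, Chapter 3] also predicts randomly. It has support $O(R^2)$ and uses $\tilde O(\rho^3R^4/\epsilon)$ evaluations. Theorem 7 keeps this support size and saves a factor of $\rho^4$ in evaluations. Theorem 6 shows that, for large $\rho$, support $O(R^2)$ is impossible for a deterministic classifier without a bias.

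### 6.3 Kernel Query Lower Bounds

Cesa-Bianchi, Mansour and Shamir [4] use block-diagonal kernel matrices to prove an $\Omega(R^4)$ bound for constant-accuracy optimization of the regularized hinge objective. They present it as evidence that the dependence on the norm in [6] is tight. Fernández, Woodruff and Yasuda [8] prove nearly tight bounds for kernel ridge regression and kernel $k$-means.

We take the block structure from these works. Theorem 6 applies directly to classification error, and adds the dependence on $\epsilon$ and $L^*$. Its support bound adapts the orthonormal construction of [5, Section 3.2].

## 7 Proofs

### 7.1 Preliminaries

In Sections 7.1–7.4, "with high probability" means with failure probability at most $\delta/100$. A union bound over polynomially many events in $T$ changes only the constant multiplying $\ell$. We write $\mathbb E_t$ for expectation given the history before step $t$.

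**Bernstein's inequality for martingales** (Freedman [9]; Pinelis [13, Theorem 3.4]). Let $d_1,\dots,d_T$ be martingale differences in a separable Hilbert space. If $\|d_t\|\le J$ and $\sum_t\mathbb E_t\|d_t\|^2\le V$ almost surely, for constants $J$ and $V$, then
$$\Pr\Big\{\max_r\Big\|\sum_{t\le r}d_t\Big\|\ge x\Big\}\le2\exp\Big(-\frac{x^2}{2V+2Jx/3}\Big).$$

We need a version with random bounds. Suppose that $\|d_t\|\le J_t\le4T$ with $J_t$ predictable, and let $J=\max_tJ_t$ and $V=\sum_t\mathbb E_t\|d_t\|^2$. For each pair of positive integers $J'\le4T$ and $V'\le16T^3$, stop the martingale just before $J_t$ exceeds $J'$ or the accumulated variance exceeds $V'$. A union bound over these pairs gives, with high probability,
$$\max_r\Big\|\sum_{t\le r}d_t\Big\|\lesssim\sqrt{\ell V}+\ell J+\ell. \tag{5}$$

**Multiplicative Chernoff bounds.** For adapted $Y_t\in[0,1]$, convexity gives $\mathbb E_te^{Y_t}\le e^{2\mathbb E_tY_t}$ and $\mathbb E_te^{-Y_t}\le e^{-\mathbb E_tY_t/2}$. By Markov's inequality, with high probability,
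$$\sum_tY_t\le2\sum_t\mathbb E_tY_t+O(\ell),\qquad \sum_t\mathbb E_tY_t\le2\sum_tY_t+O(\ell). \tag{6}$$

**Properties of $s$.** Let
$$B_t=\Big(I+\sum_{j<t}\big(a_ja_j^\top+a_j'a_j'^\top\big)\Big)^{-1},$$
so that $s(z)^2=\langle z,(I-B_{T+1})z\rangle$. For every outcome, every $t\le T$ and every $z$ in the unit ball,
$$\|(I-B_t)z\|\le s(z),\qquad |\langle a_t',z\rangle|\le\sqrt2\,s(z), \tag{7}$$
$$\sum_{t=1}^T\big(\langle B_ta_t,z\rangle^2+\langle B_ta_t',z\rangle^2\big)\le3s(z)^2. \tag{8}$$

The first inequality follows from $(I-B_t)^2\preceq I-B_t\preceq I-B_{T+1}$. The second follows from $I-B_{T+1}\succeq I-(I+a_t'a_t'^\top)^{-1}\succeq\frac12a_t'a_t'^\top$. For (8), let $A$ have columns $a_t,a_t'$. Since $A^\top B_tA\preceq2I$, the Woodbury identity gives
$$B_t-B_{t+1}=B_tA(I+A^\top B_tA)^{-1}A^\top B_t\succeq\tfrac13B_tAA^\top B_t.$$
Summing over $t$ proves (8).

### 7.2 Proof of Lemma 1

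Define
$$S=\sum_t\int p_t(z)s(z)\,d\mathcal D,\qquad P=\sum_t\int p_t(z)\langle w_t,z\rangle_+\,d\mathcal D,\qquad \omega=\max_{t\le T+1}\|W_t\|\le T,$$
$$\Gamma=\max_{r\le T}\Big|\sum_{t\le r}\langle w_t-W_t,\mu_t\rangle\Big|+\sum_t\|\mu_t\|^2 .$$
We first show that, with probability at least $1-\delta/4$,
$$\Gamma\lesssim\ell S+\omega\sqrt{\ell S}+\ell\omega+\ell. \tag{9}$$
The constant in (9) will not depend on $\theta$, and hence not on $C_0$.

We have $w_t-W_t=\sum_{j<t}(a_j-\mu_j)$. Split each summand as
$$a_j-\mu_j=B_j(a_j-a_j')+B_j(a_j'-\mu_j)+(I-B_j)(a_j-\mu_j).$$
Steps 1–3 bound the contributions of these three terms to $\Gamma$. Step 4 bounds $\sum_t\|\mu_t\|^2$.

**Step 1: the symmetric term.** Let $N_t=\sum_{j<t}B_j(a_j-a_j')$. Fix $z$ in the unit ball, and put $d_j=\langle B_j(a_j-a_j'),z\rangle$. Given the past, $d_j$ is symmetric. As in de la Peña [7], for every real $\eta$,
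$$\mathbb E_j\,e^{\eta d_j-\eta^2d_j^2/2}=\mathbb E_j\big[\cosh(\eta d_j)\,e^{-\eta^2d_j^2/2}\big]\le1.$$
By (8), $\sum_jd_j^2\le6s(z)^2$. Apply Markov's inequality for each $t\le T$ and each $\eta\in\{\pm1,\dots,\pm T\}$. Except with probability $2T^2e^{-x}$,
$$|\langle N_t,z\rangle|\le3\eta s(z)^2+x/\eta\qquad\text{for all }t\le T,\ \eta\in\{1,\dots,T\}.$$
Choose $\eta=\min\{T,\lceil1/s(z)\rceil\}$, with $\eta=T$ if $s(z)=0$. This gives
$$|\langle N_t,z\rangle|\le(6+x)s(z)+x/T\qquad\text{for all }t\le T. \tag{10}$$

Take $x=\ln(200T^4/\delta)\lesssim\ell$. By Fubini's theorem and Markov's inequality, with high probability the set of $z$ violating (10) has $\mathcal D$-mass at most $T^{-2}$. On that set we use $|\langle N_t,z\rangle|\le2T$. Therefore
$$\sum_t|\langle N_t,\mu_t\rangle|\le\sum_t\int p_t(z)|\langle N_t,z\rangle|\,d\mathcal D\le(6+x)S+x+2\lesssim\ell S+\ell .$$

**Step 2: the second sample.** Fix $r\le T$, and let $m_j=\sum_{j<t\le r}\mu_t=W_{r+1}-W_{j+1}$. After exchanging the order of summation, the contribution of the second term is
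$$\sum_{j\le r}\langle B_j(a_j'-\mu_j),m_j\rangle. \tag{11}$$

Condition on $z_1,\dots,z_T$. This fixes $\omega$ and all the $a_j,p_j,\mu_j,m_j$. The $a_j'$ are then independent with means $\mu_j$, and $B_j$ depends only on $a_1',\dots,a_{j-1}'$. So (11) is a martingale sum $\sum_j(X_j-\mathbb E_jX_j)$ in the filtration of the $z_j'$, where
$$X_j=\langle B_ja_j',m_j\rangle,\qquad |X_j|\le2\omega .$$

Let $\pi$ be the measure with density $\sum_tp_t$ relative to $\mathcal D$. Then $|X_j|\le\int|\langle B_ja_j',z\rangle|\,d\pi$. Minkowski's integral inequality and (8) give
$$\Big(\sum_jX_j^2\Big)^{1/2}\le\int\Big(\sum_j\langle B_ja_j',z\rangle^2\Big)^{1/2}d\pi\le\sqrt3\,S .$$

If $\omega=0$, then (11) vanishes. Otherwise, (6) applied to $X_j^2/(4\omega^2)$ gives $\sum_j\mathbb E_jX_j^2\lesssim S^2+\ell\omega^2$. By (5) and a union bound over $r$, with high probability (11) has absolute value $O(\sqrt\ell\,S+\ell\omega+\ell)$ for every $r$.

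**Step 3: the covered directions.** Return to the filtration of the rounds, and let $\zeta_j=(I-B_j)(a_j-\mu_j)$. These are martingale differences with $\|\zeta_j\|\le2$. By (7) and $s^2\le s$, for every outcome,
$$\sum_j\mathbb E_j\|\zeta_j\|^2\le\sum_j\int p_j(z)\|(I-B_j)z\|^2\,d\mathcal D\le S .$$
Their contribution is
$$\sum_{j\le r}\langle\zeta_j,m_j\rangle=\Big\langle\sum_{j\le r}\zeta_j,\,W_{r+1}\Big\rangle-\sum_{j\le r}\langle\zeta_j,W_{j+1}\rangle .$$
By (5), with high probability the first term is $O(\omega\sqrt{\ell S}+\ell\omega)$ in absolute value, for all $r$.

The vector $W_{j+1}=W_j+\mu_j$ is determined before round $j$. So the second term is a martingale with total conditional variance at most $\omega^2S$. Its increments have the predictable bounds $2\|W_{j+1}\|\le2\omega$. By (5), with high probability its absolute value is $O(\omega\sqrt{\ell S}+\ell\omega+\ell)$, for all $r$.

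**Step 4: the squared means.** Let $Y_t=|\langle a_t',\mu_t\rangle|\in[0,1]$. Then $\mathbb E_tY_t\ge\|\mu_t\|^2$, while (7) gives $Y_t\le\sqrt2\int p_ts\,d\mathcal D$. By (6), with high probability $\sum_t\|\mu_t\|^2\lesssim S+\ell$. This completes the proof of (9).

**Step 5: conclusion.** By (9) and the inequality of arithmetic and geometric means, there is an absolute constant $C_0\ge1$ such that
$$\Gamma\le\frac\gamma4\omega^2+\frac{C_0\ell}2(S+\ell). \tag{12}$$
This fixes the constant in $\lambda=C_0\ell$. Expanding the square gives, for every $r\le T$,
$$\tfrac12\|W_{r+1}\|^2=\sum_{t\le r}\Big(\langle W_t,\mu_t\rangle+\tfrac12\|\mu_t\|^2\Big)\le\sum_{t\le r}\langle w_t,\mu_t\rangle+\Gamma. \tag{13}$$
Hence $\omega^2\le2P+2\Gamma$. Substituting into (12) and rearranging yields $\Gamma\le\gamma P+\lambda S+\lambda\ell$.

Now multiply (2) by $\theta'$, use $\theta'\langle u,W_{T+1}\rangle\le\frac12\theta'^2\|u\|^2+\frac12\|W_{T+1}\|^2$, and apply (13). We obtain
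$$\theta'\sum_t\int p_t\,d\mathcal D-\sum_t\langle w_t,\mu_t\rangle-\gamma P-\lambda S\le\theta'T\mathcal L_{\rm hinge}(u)+\tfrac12\theta'^2\|u\|^2+\lambda\ell .$$
The left side equals $\theta'T\Psi$. Divide by $\theta'T$, and use $\theta'\le2\theta$ and $\lambda\le\theta'$. The event (9) does not involve $u$, so the bound holds for all $u$ at once. ∎

### 7.3 Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** We use the known correspondence between Gaussian Gibbs sampling and Gauss–Seidel iteration [10], and the contraction argument of Leventhal and Lewis [12].

Let $q_i=Q^{1/2}e_i/\sqrt{Q_{ii}}$, which is a unit vector, and let $\Pi_i=I-q_iq_i^\top$. In the variable $\chi=Q^{1/2}\beta$, one step reads $\chi\leftarrow\Pi_i\chi+\nu q_i$.

Given the coordinates, $\chi$ is thus a centered Gaussian. Write its covariance as $I-F$. Initially $F=I$, and a step replaces $F$ by $\Pi_iF\Pi_i$. This keeps $F\succeq0$ and lowers its trace by $q_i^\top Fq_i$.

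Since $Q\succeq I$ and $Q_{ii}\le2$, we have $\frac1M\sum_iq_iq_i^\top\succeq\frac1{2M}I$. At termination, therefore,
$$\mathbb E\operatorname{tr}F\le M\Big(1-\frac1{2M}\Big)^{2M\ln(4M)}\le\frac14 .$$
With probability at least $1/2$ we have $F\preceq I/2$. The covariance of $\beta$ then lies between $Q^{-1}/2$ and $Q^{-1}$. The identity $ZQ^{-1}Z^\top=I-(I+ZZ^\top)^{-1}$ finishes the proof. ∎

**Proof of Lemma 3.** We claim that, for all $c\in\mathbb R$ and $s\in[0,1]$,
$$\psi(c,s)\ge\tfrac12\mathbf 1\{c\le\theta/4\}, \tag{14}$$
$$\psi(c,s)\ge1-\frac{(1-\gamma)c}{\theta'}-3\gamma\,\mathbf 1\{c>-\lambda s/\gamma\}. \tag{15}$$

Since $\lambda\le\gamma\theta$, the quantity $c+\gamma c_++\lambda s$ is at most $\theta'$ for $c\le\theta$, and at most $\theta'/2$ for $c\le\theta/4$. This proves (14). For (15) there are three cases.

1. If $c\le-\lambda s/\gamma$, then $c_+=0$ and $c+\lambda s\le(1-\gamma)c$.
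2. If $-\lambda s/\gamma<c\le\theta$, then $\gamma c+\gamma c_++\lambda s\le3\gamma\theta'$.
3. If $c>\theta$, then $\psi=0$ and $1-(1-\gamma)c/\theta'\le3\gamma/(1+2\gamma)\le3\gamma$.

Take $c=\langle w_t,z\rangle$, and apply (14) outside $\mathcal E$ and (15) on $\mathcal E$. On $\mathcal E$, the average of $c$ over $t$ is $\langle\bar w,z\rangle\le0$. Averaging over $t$ and integrating over $z$ gives
$$\Psi\ge\mathcal D(\mathcal E)+\frac1T\sum_t\Big(\tfrac12h_t-3\gamma g_t\Big).$$
Some term of the sum is at most the average. ∎

### 7.4 Proof of Theorem 4

Condition on the $T$ training rounds, and let $t$ be given by Lemma 3.

**A good candidate exists.** Consider one perturbation $\xi$, conditioned on a sequence of coordinates as in Lemma 2, and put $f=w_t+\sigma\xi$.

A point $z$ counted in $g_t$ has $\langle w_t,z\rangle>-\sigma s(z)/4$. So $f$ classifies it correctly whenever $\langle\xi,z\rangle\ge s(z)/4$. This has probability at least $\Pr\{N(0,1)\ge\sqrt2/4\}>1/3$. The mass of the points corrected in this way is at most $g_t$ and has mean at least $g_t/3$. It is therefore at least $g_t/6$ with probability at least $1/5$.

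A point counted in $H(f)$ is either counted in $h_t$ or satisfies $\sigma\langle\xi,z\rangle<-\theta/4$. For each $z$, the latter has probability at most $\exp(-\theta^2/(32\sigma^2))\le1/T$. By Markov's inequality, such points have mass at most $10/T$ with probability at least $9/10$.

Each perturbation thus satisfies
$$G(f)\ge g_t/6,\qquad H(f)\le h_t+10/T \tag{16}$$
with probability at least $\frac12(\frac15-\frac1{10})=\frac1{20}$. Except with probability $\delta/4$, one of the $k$ perturbations does so.

**The selected candidate is good.** Apply Bernstein's inequality and a union bound over the at most $kT+1$ candidates. With probability at least $1-\delta/4$, all of them satisfy
$$|\hat G-G|\le G/10+O(\ell/T),\qquad |\hat H-H|\le H/10+O(\ell/T).$$
Put $\Delta=0.15g_t-2.2h_t$. The candidate in (16) has score at least $\Delta-O(\ell/T)$, and $\bar w$ has score $0$. Every candidate satisfies $G-H\ge0.9(\hat G-2\hat H)-O(\ell/T)$. Since $0.9\max\{0,\Delta\}\ge\Delta/5$, it follows that
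$$G(\hat w)-H(\hat w)\ge\Delta/5-O(\ell/T)\ge3\gamma g_t-\tfrac12h_t-O(\ell/T).$$
Lemma 3 now gives $\mathcal L_{0/1}(\hat w)\le\Psi+O(\ell/T)$, and Lemma 1 gives (4).

**Few examples are stored.** Let $M_1=\sum_tp_t(z_t)$ and $U=\sum_t(1-\langle u,z_t\rangle)_+$. Each update raises $\|w_t\|^2$ by at most $2\theta+1$, so
$$M_1-U\le\langle u,w_{T+1}\rangle\le R\sqrt{(2\theta+1)M_1}.$$
Hence $M_1\le2U+(2\theta+1)R^2$.

The summands of $U$ lie in $[0,1+R]$, so (6) gives $U\le2TL^*+O(R\ell)$. The variables $p_t(z_t)$ and $p_t(z_t')$ have the same conditional mean, so two more applications of (6) give $M\le5M_1+O(\ell)$. Thus $M\lesssim TL^*+\theta R^2$, except with probability $\delta/4$. The four failure probabilities sum to at most $\delta$.

**Choice of $T$.** Take the smallest $T\ge2$ for which the last term in (4), with $\|v\|=R$, is at most $\epsilon$. Then $T=\tilde O(R^2\log(2/\delta)/\epsilon)$ and $\theta R^2\lesssim\epsilon T$. So $M\lesssim(L^*+\epsilon)T$, and the stated bounds follow from $n=3T$ and (3). ∎

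### 7.5 Proofs of Lemma 5 and Theorem 6

**Proof of Lemma 5.** Fix the labels and the learner's randomness. We may assume that it never repeats a query, and never reads a diagonal entry, since these all equal $1$. Call a rare block *exposed* once the learner has compared two examples that both belong to it.

*Few blocks are exposed.* We show that the expected number of exposed blocks is at most
$$\min\Big\{\kappa n,\ \frac{12\kappa q}d,\ \frac{4\kappa^2q}{d\,(L^*)^2}\Big\}, \tag{17}$$
omitting the last term if $L^*=0$. The first term is the expected number of rare examples.

Call an example *isolated* while all queries involving it have returned zero. Inner products within a block are nonzero. So the query that first exposes a block compares two examples that were isolated until then.

Consider one isolated example, or two that have not been compared with each other. Condition on the transcript so far and on the vectors of all other examples. The remaining constraint on each is that it avoid the blocks of the examples it has been compared with. Their blocks are therefore independent, each having the prior law restricted to its allowed set.

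The allowed set always has mass at least $L^*/2$, because $n\le D/2$. So each query exposes a new block with conditional probability at most $d\,(2\kappa/(dL^*))^2$. This gives the third term of (17).

Every block has mass at most $1/d$, so after at most $d/2$ comparisons the allowed set has mass at least $1/2$. Call an example *busy* if it is still isolated just after its $(d/2)$th comparison. At that moment it is rare with conditional probability at most $2\kappa$. At most $4q/d$ examples become busy, so the expected number of rare busy examples is at most $8\kappa q/d$. Each accounts for at most one exposed block.

Every other first exposure compares two isolated examples, each with fewer than $d/2$ earlier comparisons. Such a query succeeds with conditional probability at most $d(2\kappa/d)^2\le4\kappa/d$. Adding the two contributions gives the second term of (17).

Under the hypothesis of the lemma, (17) is at most $d/20$. With probability at least $9/10$, at least $d/2$ rare blocks therefore remain unexposed.

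*Unexposed blocks cause errors.* The sample can be generated in the following equivalent way. Give each example of rare block $j$ an independent uniform *cell* in $\{1,2,3\}$. Independently choose a uniform special cell $i_j$ for each block. Examples in the special cell equal $v_j$, and the others equal $v_j'$.

Condition on the blocks and cells of all examples. A query depends on $i_j$ only if it compares two examples of block $j$. Given the final transcript, the special cells of the unexposed blocks are therefore still independent and uniform, while $\alpha$ is fixed.

Let $X_1,X_2,X_3$ be the sums of the coefficients $\alpha$ over the three cells of an unexposed block $j$. Then
$$\langle w,v_j\rangle=X_{i_j}-\tfrac12\sum_{i\ne i_j}X_i .$$
The three possible values sum to zero, so at least one is nonpositive. Thus $v_j$ is misclassified with probability at least $1/3$, independently across unexposed blocks.

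If at least $d/2$ blocks are unexposed, the Chernoff bound shows that at least $d/12$ of the $v_j$ are misclassified, except with probability $e^{-d/48}<1/10$. Here we used $d\ge124$. These vectors have total mass at least $\kappa/36$.

In addition, $w$ is orthogonal to every scattered block absent from the sample. Those blocks have mass at least $L^*(1-n/D)\ge L^*-\epsilon/4$. With probability at least $4/5$, therefore,
$$\mathcal L_{0/1}(w)\ge L^*-\frac\epsilon4+\frac{100\epsilon}{36}>L^*+2\epsilon. \qquad ∎$$

**Proof of Theorem 6.** Lemma 5 gives $n=\Omega(R^2/\epsilon)$ and $\#\mathrm K=\Omega\big(R^4\max\{1/\epsilon,(L^*/\epsilon)^2\}\big)$. The latter is the claimed bound, since $\rho^2\le2+2(L^*/\epsilon)^2$.

For the support size, let $m=L^*+2\epsilon$ and $N=\lfloor(R^2-1)m^2/(4\epsilon^2)\rfloor$. Take orthonormal vectors $e_0,\dots,e_N$. Give $e_0$ mass $1-m$, and give each of the others mass $m/N$. The vector
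$$u=e_0+\frac{2\epsilon}m\sum_{j=1}^Ne_j$$
has norm at most $R$ and hinge loss $m-2\epsilon=L^*$.

A combination of $\#\mathrm S$ examples has error at least $m(1-\#\mathrm S/N)$. Error at most $L^*+\epsilon=m-\epsilon$ therefore requires $\#\mathrm S\ge N\epsilon/m=\Omega(\rho R^2)$. ∎

### 7.6 Proof of Theorem 7

**Upper bound.** Run (1) with $\theta=2$ and without the examples $z_t'$, for $T=\lceil23R^2/\tau\rceil$ rounds. Write $c_t=\langle w_t,z_t\rangle$, and let $M$ be the number of updates. An update changes $\|w_t-3u\|^2$ by at most
$$2c_t-6\langle u,z_t\rangle+1\le-2(2-c_t)-1+6(1-\langle u,z_t\rangle)_+ .$$
Summing and taking expectations,
$$2\,\mathbb E\sum_t(2-c_t)_++\mathbb EM\le9R^2+6TL^*. \tag{18}$$

Choose $t\le T$ and $b\in[-2,2]$ uniformly. For either label, $\Pr_b\{c+yb\le0\}\le(2-c)_+/4$. Since $z_t$ is independent of $w_t$, (18) shows that $(w_t,b)$ has expected error at most
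$$\tfrac34L^*+\frac{9R^2}{8T}\le0.8\tau.$$
It also shows that $\mathbb EM\le153R^2$.

Abandon a run if it exceeds $20\cdot153R^2$ updates. By Markov's inequality, a run finishes with error at most $0.9\tau$ with probability at least $1/9-1/20>1/20$. Among $O(\log(2/\delta))$ independent runs, one does so except with probability $\delta/2$.

Return the run with the least empirical error on $O(\log(2/\delta)/\tau)$ fresh examples. By Chernoff bounds, except with probability $\delta/2$, every run with error at most $0.9\tau$ has empirical error below $0.95\tau$, and every run with error above $\tau$ has empirical error above $0.95\tau$. Each example costs $O(R^2)$ kernel evaluations for each run that uses it, which gives the stated bounds.

**Lower bound.** Take two orthogonal copies of the distribution of Section 4, with parameters $R/\sqrt2$, $L^*=0$ and $\epsilon=\tau$. Give each copy mass $1/2$. Label one copy $+1$ and the other $-1$. The sum of the two reference vectors has norm at most $R$ and hinge loss zero.

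Suppose that $n\le cR^2/\tau$ or $q\le cR^4/\tau$, for a small enough absolute constant $c$. A learner for one copy can simulate the other copy itself, so Lemma 5 applies to each. With probability at least $1/2$, more than a $2\tau$ fraction of *each* copy then has $\langle w,z\rangle\le0$.

Whatever the bias, $yb\le0$ on one of the two copies. Those points of that copy remain misclassified, so the error exceeds $\tau$. ∎
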